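# Locality and a trichotomy for subsumption in $\mathcal{EL}^+$ with nominals and universal axiom schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sofronie-Stokkermans used locality to decide subsumption in $\mathcal{EL}^+$ with guarded role inclusions in cubic time, for a fixed set of binary roles. We determine how far this class of axioms can be enlarged. The base logic is $\mathcal{EL}^+$ with nominals and roles of bounded arity, without concrete domains. We add finitely many schemes of universal clauses, in which the predicate symbols may be instantiated freely. Subsumption is then in PTIME, coNP-complete or undecidable, and a simple syntactic test tells which. All tractable schemes can be used together. For binary roles and a role part of bounded size, the time is still cubic. The tractable class includes rules with cyclic bodies over arbitrary roles, although these destroy the finite model property. We also show that inclusions $r\circ s\sqsubseteq id$, which had been counted as tractable, make subsumption undecidable, even without nominals.

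## 1 Introduction

Subsumption in the description logic $\mathcal{EL}$ remains tractable when role compositions and nominals are added [1]. Sofronie-Stokkermans [14] explains the tractability of $\mathcal{EL}^+$ by *locality*: only polynomially many ground instances of the axioms are needed. She also treats guarded role inclusions, $n$-ary roles and existential restrictions on roles. Her main complexity result [14, Sect. 6.3] is a cubic time bound, derived for a fixed set of binary roles. She closes by proposing three further forms of axioms for study.

In this paper we replace the list of admissible axioms by a criterion, and prove that the criterion is exact. Write atoms as $P(x;y_1,\dots,y_j)$, with *source* $x$ and *targets* $y_i$. In a clause, mark the targets of the body atoms, the sources of the head atoms, and both sides of the equations in the head. Call the clause *tame* if no variable is marked twice. Figure 1 shows some examples.

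**Fig. 1** Some schemes, and the complexity of subsumption when they are added to the base logic

| Scheme | Clause | Subsumption |
|---|---|---|
| guarded composition | $r(x;y)\wedge s(y;z)\wedge A(z)\to t(x;z)$ | PTIME |
| tuple formation | $r(x;y)\wedge s(x;z)\wedge p(z;w)\to t(x;w,y,z)$ | PTIME |
| irreflexivity | $r(x;x)\to\bot$ | PTIME |
| asymmetry | $r(x;y)\wedge s(y;x)\to\bot$ | PTIME |
| link to a cycle | $A(x)\wedge r(y;z)\wedge s(z;y)\to t(x;y)$ | PTIME |
| totality | $A(x)\wedge B(y)\to r(x;y)\vee s(y;x)$ | coNP-complete |
| loop test | $r(x;x)\to A(x)$ | undecidable |
| $r\circ s\sqsubseteq id$ | $r(x;y)\wedge s(y;z)\to x=z$ | undecidable |

The base logic has nominals, unrestricted role composition, and roles of arity at most $k+1$ for a fixed $k$. Our contributions are the following.

- Subsumption in the presence of arbitrary tame Horn clauses is decidable in time $O(m\,n^{k+2})$ (Theorem 3). Here $n$ is the input size and $m$ measures the role names, role inclusions and clauses. For binary roles and bounded $m$, this is the cubic bound of [14] for a much larger class of axioms.
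- For a finite set of schemes, subsumption is in PTIME if all are tame and Horn, coNP-complete if all are tame but not all are Horn, and undecidable otherwise (Theorem 7). Thus no scheme can be added to the class of Theorem 3 without losing tractability, unless P = NP.
- For binary schemes with acyclic bodies, undecidability does not need nominals (Theorem 6). This corrects the treatment of $r\circ s\sqsubseteq id$ in [14].
- Each of the three extensions proposed in [14] is undecidable over the base logic with $k\ge2$ (Corollary 3).

For binary roles, tame Horn clauses with acyclic bodies are essentially the description logic rules of Krötzsch, Rudolph and Hitzler [10, 11], whose tractability is known. Theorem 3 goes beyond them by allowing higher arities, and directed cycles through roles that are transitive or implied by compositions. Their language ELP [11], like the logic of [2], also admits some non-tame axioms under global restrictions on the roles involved. Such restrictions are not expressible by schemes and lie outside our classification.

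Kurucz, Wolter and Zakharyaschev [12] began the search for dichotomies for $\mathcal{EL}$ under relational constraints. They settled special cases, such as universal constraints on one quasi-order. Their constraints concern fixed roles, whereas schemes may be applied to any roles. We know of no earlier classification of all universal schemes.

Several ingredients are borrowed. Lifting a relation to sets by a $\forall\exists$ condition underlies the canonical models of $\mathcal{EL}$ [1] and the embeddings in [7]. Tameness resembles the linearity condition in Gautam's theorem on complex algebras [6]. Structures described by order types over $\mathbb Q$ are familiar from constraint satisfaction [4]. Encoding language intersection by role inclusions comes from the undecidability proofs in [2, 9, 13]. The main new step is an order-dependent lifting that preserves all tame clauses, including cyclic and disjunctive ones.

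*Structure of the paper.* Sect. 2 defines the logics and a normal form. Sect. 3 introduces the lifting, and Sect. 4 derives locality from it. Sects. 5 and 6 prove the upper and lower bounds. Sect. 7 gives the classification and its consequences.

## 2 Description logics: generalities

### 2.1 The description logic $\mathcal{ELO}^+_k$

Every predicate has a *rank*, its number of targets. Concept names have rank $0$. A role name of rank $j\ge1$ denotes a relation of arity $j+1$. Concepts are built from concept names, $\top$, $\bot$ and nominals $\{o\}$ by conjunction and existential restriction, where

$$(\exists r.(C_1,\dots,C_j))^{\mathcal I}=\{x\mid \exists y_1\in C_1^{\mathcal I}\dots\exists y_j\in C_j^{\mathcal I}\colon (x,y_1,\dots,y_j)\in r^{\mathcal I}\}.$$

Nominals denote singletons. Different individual names may denote the same element.

**Definition 1 (CBox).** Let $k\geq 1$. A CBox of $\mathcal{ELO}^+_k$ uses roles of rank at most $k$. It is a finite set of:

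- general concept inclusions (GCIs) $C\sqsubseteq D$;
- role inclusions $r\sqsubseteq t$ and $r\circ(s_1,\dots,s_j)\sqsubseteq t$, the latter meaning
$$r(x;z_1,\dots,z_j)\wedge\textstyle\bigwedge_i s_i(z_i;\bar y_i)\to t(x;\bar y_1,\dots,\bar y_j);$$
- role definitions $s\equiv\exists r.(i,C)$, which say that $s$ is obtained from $r$ by restricting the $i$-th target to $C$ and projecting it away.

We write $D_1\sqsubseteq_{\mathcal C}D_2$ if $D_1^{\mathcal I}\subseteq D_2^{\mathcal I}$ in every model $\mathcal I$ of $\mathcal C$.

For $k=1$ this is $\mathcal{EL}^{++}$ without concrete domains. The constructs of higher rank are those of [14]. ABox assertions can be written with nominals.

### 2.2 Clauses and schemes

A *clause* is a universally quantified formula $B_1\wedge\dots\wedge B_p\to H_1\vee\dots\vee H_q$ with $p,q\ge0$. Each $B_i$ is an atom over variables. Each $H_i$ is such an atom or an equation between two distinct variables. No equation is repeated, in either orientation. The clause is *Horn* if $q\le1$. Equations in the body are unnecessary, as they can be removed by substitution.

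**Definition 2 (Tame clause).** An occurrence of a variable is *marked* if it is a target of a body atom, the source of a head atom, or a side of an equation. A clause is *tame* if every variable has at most one marked occurrence.

The role inclusions of Definition 1 are tame Horn clauses. Adding unary atoms to a body preserves tameness, and complex concepts can be named by GCIs. So the guarded versions of these inclusions are covered as well.

**Definition 3 (Scheme).** A *scheme* is a clause in which no predicate symbol occurs twice and every variable occurs in the body. Its *instances* arise by replacing the symbols by arbitrary, not necessarily distinct, names of the same rank. For a set $\mathcal S$ of schemes of rank at most $k$, the CBoxes of $\mathcal{ELO}^+_k(\mathcal S)$ may also contain instances of members of $\mathcal S$.

Every clause is an instance of a scheme once its variables are guarded by a name for $\top$. An instance is tame, or Horn, exactly when its scheme is.

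We write $n$ for the size of the CBox and the query. We write $m$ for one plus the number of role names plus the total size of the role inclusions and clauses. Constants in $O(\cdot)$ may depend on $k$. Time is measured on a RAM.

### 2.3 A normal form

A *normal problem* is a finite set $\mathcal K$ consisting of:

- **(N1)** clauses without equations;
- **(N2)** axioms $P(x;\bar y)\to\exists\bar z\,\big(r(x;\bar w)\wedge\bigwedge_i B_i(z_i)\big)$, where $x,\bar y,\bar z$ are distinct variables, $\bar w$ is a permutation of $\bar y\bar z$, and the $B_i$ are concept names;
- **(N3)** at least one axiom $\exists x\,A(x)$, with $A$ a concept name.

**Lemma 1.** *Let $\mathcal C$ be a CBox of $\mathcal{ELO}^+_k$ extended with tame clauses, and let $D_1,D_2$ be concepts. One can compute a normal problem $\mathcal K$ with tame clauses that is unsatisfiable iff $D_1\sqsubseteq_{\mathcal C}D_2$. Moreover:*

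1. *If the clauses of $\mathcal C$ are Horn, so are those of $\mathcal K$. In this case $\mathcal K$ is computed in time $O(n)$, and its clauses with more than $k+1$ variables have total size $O(m)$.*
2. *If the clauses of $\mathcal C$ are instances of a fixed finite set of schemes, then $\mathcal K$ is computed in time $O(n)$ and has a bounded number of variables per clause.*

*Proof.* Introduce a name $A_C$ for each subconcept $C$, working bottom-up.

- The definitions of $\top$, $\bot$ and conjunctions, and the GCIs, become tame Horn clauses in one variable.
- For $C=\exists r.(C_1,\dots,C_j)$, use $r(x;\bar y)\wedge\bigwedge_i A_{C_i}(y_i)\to A_C(x)$, and an axiom (N2) for the converse. Treat role definitions in the same way.
- For $C=\{o\}$, use $\exists x\,A_C(x)$ and $A_C(x)\wedge A_C(y)\to x=y$.
- For the query, take a new name $Q$ with $\exists x\,Q(x)$, $\;Q(x)\to A_{D_1}(x)$ and $Q(x)\wedge A_{D_2}(x)\to\bot$.

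All clauses so far are tame. To remove equations, take a new binary role $E$. Replace each clause by all clauses obtained by turning each of its equations $u=v$ into either $E(u;v)$ or $E(v;u)$. For each predicate $P\ne E$ and each of its target positions, add

$$E(x';x)\wedge P(x;\bar y)\to P(x';\bar y),\qquad P(x;\dots,y,\dots)\wedge E(y;y')\to P(x;\dots,y',\dots).$$

For concept names only the first clause is added. All these clauses are tame.

A model of the old axioms satisfies the new ones when $E$ is the identity. Conversely, take a model of the new axioms, and let $\sim$ be the equivalence relation generated by $E\cap E^{-1}$. All predicates other than $E$ are invariant under $\sim$, so the quotient is defined and satisfies (N2) and (N3). Suppose an assignment falsifies an old clause in the quotient, and choose representatives. For each equation $u=v$ of that clause, one of $E(u;v)$ and $E(v;u)$ is false. Hence one of the replacement clauses is false, a contradiction.

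The bounds follow from the construction. Only role inclusions, the given clauses, and the $E$-clauses for roles can have more than $k+1$ variables. ∎

## 3 Lifting relations to ordered families of sets

Let $\mathcal I$ be an interpretation and $(\Delta,<)$ a nonempty linear order. For each $a\in\Delta$, fix a nonempty set $X_a$ of elements of $\mathcal I$ and a point $p_a\in X_a$.

**Definition 4 (Admissible map).** A map $f\colon X_a\to X_b$ is *admissible for $(a,b)$* if $f$ is constant, or $a<b$, or $a=b$ and $f(p_a)=p_a$.

Identity maps are admissible. So are composites of admissible maps for $(a,b)$ and $(b,c)$. Indeed, if neither factor is constant, then $a\le b\le c$, and if also $a=c$, both factors fix $p_a$. Note also that every admissible map for $(a,a)$ has a fixed point.

**Definition 5 (Lifting).** The interpretation $\mathcal I^\Delta$ has domain $\Delta$. An atom $P(a;b_1,\dots,b_j)$ holds in it iff there are maps $f_i$, admissible for $(a,b_i)$, such that

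$$\mathcal I\models P(x;f_1(x),\dots,f_j(x))\quad\text{for all }x\in X_a .$$

In particular, $A(a)$ holds iff $X_a\subseteq A^{\mathcal I}$.

**Theorem 1.** *Every tame clause without equations that holds in $\mathcal I$ holds in $\mathcal I^\Delta$.*

*Proof.* Suppose an assignment $\alpha$ falsifies the clause in $\mathcal I^\Delta$. We construct an assignment $\beta$ with $\beta(v)\in X_{\alpha(v)}$ that falsifies it in $\mathcal I$.

*Step 1: the body.* Choose witnessing maps for each body atom. A variable $v$ that is a target in the body is so only once. Let $\pi(v)$ be the source of that atom and $f_v$ the map chosen for that position. The body is true under any $\beta$ with $\beta(v)\in X_{\alpha(v)}$ that solves the equations

$$\beta(v)=f_v(\beta(\pi(v))).\tag{1}$$

The composite of the maps around a cycle of $\pi$ is admissible for some pair $(a,a)$, so it has a fixed point. Hence (1) can be solved on each cycle. Fix such solutions.

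Let $U$ be the set of sources of head atoms. By tameness, each $u\in U$ is the source of exactly one head atom $H_u$ and is not a target in the body. Give the value $p_{\alpha(v)}$ to every variable $v\notin U$ that is not a target in the body. Now each $\xi\in\prod_{u\in U}X_{\alpha(u)}$ extends uniquely to a solution $\beta_\xi$ of (1). Following $\pi$ from a variable $v$, we see that either $\beta_\xi(v)$ is independent of $\xi$, or

$$\beta_\xi(v)=g_v(\xi_{\rho(v)}),\quad\text{where }\rho(v)\in U\text{ and }g_v\text{ is admissible for }(\alpha(\rho(v)),\alpha(v)).\tag{2}$$

*Step 2: the head.* We fix the coordinates of $\xi$ in stages. Call $\xi$ *compatible* if it agrees with the coordinates fixed so far. We maintain the following invariant: if $\xi_u$ has been fixed, then $H_u$ is false under $\beta_\xi$ for every compatible $\xi$.

Let $a$ be the least value of $\alpha$ on the unfixed members of $U$. Let $U_a$ be the set of unfixed members with this value.

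Suppose first that there are $u\in U_a$ and $x\in X_a$ such that $H_u$ is false for every compatible $\xi$ with $\xi_u=x$. Then fix $\xi_u=x$. This preserves the invariant.

Otherwise, we fix $\xi_u=p_a$ for all $u\in U_a$ at once. To justify this, suppose that some $H_u=P(u;v_1,\dots,v_j)$ with $u\in U_a$ is true for a compatible $\xi^*$ that equals $p_a$ on all of $U_a$. Here and below, compatibility refers to the earlier stages. Since the first case does not apply, for each $x\in X_a$ we can choose a compatible $\xi^x$ with $\xi^x_u=x$ that makes $H_u$ true. We choose $\xi^{p_a}=\xi^*$. Put $h_i(x)=\beta_{\xi^x}(v_i)$. Then $P(x;h_1(x),\dots,h_j(x))$ holds for all $x\in X_a$.

We check that $h_i$ is admissible for $(a,\alpha(v_i))$. Assume it is not constant. Then (2) applies to $v_i$, the map $g_{v_i}$ is not constant, and $\rho(v_i)$ is unfixed. Hence

$$a\le\alpha(\rho(v_i))\le\alpha(v_i).$$

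If $a<\alpha(v_i)$, we are done. Otherwise $\rho(v_i)\in U_a$ and $g_{v_i}$ fixes $p_a$, so $h_i(p_a)=g_{v_i}(\xi^*_{\rho(v_i)})=p_a$.

Thus $H_u$ is true in $\mathcal I^\Delta$ under $\alpha$, a contradiction. So the invariant is preserved in this case too.

Each stage fixes at least one coordinate. At the end, $\beta_\xi$ makes the body true and every head atom false. ∎

## 4 Locality

Let $\mathcal K$ be a normal problem and $\mathcal N$ its set of concept names. Fix a labelling $\lambda\colon\mathbb Q\to\mathcal N$ in which every label occurs densely. Two tuples of rationals have the same *type* if corresponding entries have the same labels and stand in the same relations $<,=,>$. There are at most $(w|\mathcal N|)^w$ types of $w$-tuples.

**Definition 6 (Ordered model).** A model of $\mathcal K$ is *ordered* if:

- **(O1)** its domain is $\lambda^{-1}(\mathcal E)$ for a set $\mathcal E\subseteq\mathcal N$ containing the names in (N3), and each element $a$ belongs to the concept $\lambda(a)$;
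- **(O2)** membership of a tuple in a predicate depends only on the type of the tuple;
- **(O3)** whenever the premise of an axiom (N2) holds for $(a;\bar b)$, all $B_i$ lie in $\mathcal E$, and the role atom of the conclusion holds for all values $c_i>a$ of the $z_i$ with $\lambda(c_i)=B_i$.

Ordered models are infinite, but have short descriptions. Take a propositional variable $e_A$ for each $A\in\mathcal N$, and a variable $[P(\bar a)]$ for each predicate $P$ and each type of $\bar a$. Write $e(\bar a)$ for $\bigwedge_i e_{\lambda(a_i)}$. Let $\Gamma(\mathcal K)$ consist of:

- $e_A$ for each axiom $\exists x\,A(x)$, and $e_A\to[A(a)]$ for $\lambda(a)=A$;
- $e(\bar a)\to[K(\bar a)]$ for each clause $K$ and each tuple $\bar a$ of values for its variables, where the brackets are applied to each atom;
- for each axiom (N2) and all $a,\bar b,\bar c$ with $c_i>a$ and $\lambda(c_i)=B_i$, the implications from $e(a,\bar b)\wedge[P(a;\bar b)]$ to each $e_{B_i}$ and to the variable of the instantiated role atom.

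Only one tuple of each type is needed, so $\Gamma(\mathcal K)$ is a finite set of propositional clauses. It is Horn if the clauses of $\mathcal K$ are Horn.

**Theorem 2.** *Let $\mathcal K$ be a normal problem whose clauses are tame. The following are equivalent:*

1. *$\mathcal K$ has a model.*
2. *$\mathcal K$ has an ordered model.*
3. *$\Gamma(\mathcal K)$ is satisfiable.*

*The equivalence of (2) and (3) does not require tameness.*

*Proof.* An ordered model gives a satisfying valuation: make $e_A$ true iff $A\in\mathcal E$, and $[P(\bar a)]$ true iff $\bar a$ lies in the domain and belongs to $P$. Conversely, these equivalences define an interpretation from a satisfying valuation. It satisfies (N1) and (O1)–(O3) by construction. It satisfies (N2) and (N3) because every label occurs above every rational. This proves (2) ⇔ (3), and (2) ⇒ (1) is trivial.

For (1) ⇒ (2), let $\mathcal I$ be a model. Let $\mathcal E=\{A\mid A^{\mathcal I}\neq\emptyset\}$, and choose $p_A\in A^{\mathcal I}$ for each $A\in\mathcal E$. Form $\mathcal I^\Delta$ with

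$$\Delta=\lambda^{-1}(\mathcal E),\qquad X_a=\lambda(a)^{\mathcal I},\qquad p_a=p_{\lambda(a)}.$$

It satisfies (N1) by Theorem 1, and (O1) is clear. Admissibility for $(a,b)$ depends only on the type of $(a,b)$, which gives (O2).

For (O3), let admissible maps $\bar f$ witness $P(a;\bar b)$. For each $x\in X_a$, apply the axiom (N2) in $\mathcal I$ to $(x;\bar f(x))$. This gives witnesses $h_i(x)\in B_i^{\mathcal I}$, so $B_i\in\mathcal E$. If $c_i>a$ has label $B_i$, then $h_i$ is admissible for $(a,c_i)$. Hence $\bar f$ and $\bar h$ witness the required role atom. As before, (N2) and (N3) follow. ∎

*Example 1.* The axioms $A\sqsubseteq\exists r.A$, $\;r\circ r\sqsubseteq r$ and $r(x;x)\to\bot$ have no finite model in which $A$ is nonempty. The usual canonical model, with one element per concept name, is therefore unavailable. The model $(\mathbb Q,<)$, with $A=\mathbb Q$, needs only three truth values to describe $r$: the atom $r(a;b)$ is true for $a<b$ and false for $a=b$ and $a>b$.

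## 5 Complexity

The size of $\Gamma(\mathcal K)$ is exponential in the number of variables per clause. For Horn clauses we reduce this number by the standard method of variable elimination.

To *split* a clause $\varphi\wedge\psi\to H$ is to replace it by

$$\varphi\to P(\bar u)\qquad\text{and}\qquad P(\bar u)\wedge\psi\to H.$$

Here $P$ is a new predicate, and the list $\bar u$ contains every variable that $\varphi$ shares with $\psi$ or $H$. The new predicates may have any arity, including $0$, and are not added to $\mathcal N$. Definition 6, the set $\Gamma$, and the equivalence (2) ⇔ (3) of Theorem 2 apply to them unchanged.

**Lemma 2.** *Splitting does not affect the existence of an ordered model.*

*Proof.* The two new clauses imply the old one. Conversely, in an ordered model, interpret $P$ as the set of values of $\bar u$ under assignments that satisfy $\varphi$. Both new clauses then hold.

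It remains to check (O2) for $P$. If $\bar a$ and $\bar a'$ have the same type, then by density every extension $(\bar a,\bar b)$ has the same type as some $(\bar a',\bar b')$. So witnesses for $\varphi$ transfer from $\bar a$ to $\bar a'$. ∎

**Lemma 3.** *Consider a tame Horn clause without equations that has $\ell$ atoms, all of rank at most $k$. By $O(\ell)$ splittings, found in time $O(\ell^2)$, it can be turned into clauses with at most $k+2$ variables each.*

*Proof.* We repeatedly shorten a *main clause*. Let $Y$ be the set of variables in its head. We maintain two conditions:

- no variable occurs twice as a target in the body;
- $Y\subseteq\{x\}\cup T$, where $|T|\le k$ and $x$ is not a target in the body.

Initially these hold by tameness, with $x$ the source of the head, or a new variable if the head is $\bot$.

Call a body atom with at least one target an *edge*. Call a variable a *leaf* if it is the source of no edge. Apply the following steps as long as possible.

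(a) Suppose an edge has a leaf target $w\notin Y$. Split off this edge together with the unary atoms on $w$. In the main clause they are replaced by an atom with the same source and the remaining targets. The other clause has at most $k+1$ variables.

(b) Suppose all targets $\bar w$ of an edge with source $z$ are leaves in $Y$. Let $\psi$ consist of this edge and the unary atoms on $\bar w$. The rest $\varphi$ of the body contains no variable of $\bar w$. Split with $\bar u=(Y\setminus\bar w)\cup\{z\}$, and take $\varphi\to P(\bar u)$ as the main clause. The conditions hold with $(T\setminus\bar w)\cup\{z\}$ in place of $T$. The other clause has its variables in $Y\cup\{z\}$, so it has at most $k+2$.

Each step removes a target occurrence from the body, so there are $O(\ell)$ steps. Afterwards every edge has a target that is not a leaf, and all leaf targets lie in $Y$.

Say that an edge *precedes* another if one of its targets is the source of the other; an edge may precede itself. Every edge has at least one successor and at most one predecessor. By counting, it has exactly one of each. So the edges form cycles, and different cycles share no variable.

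Consider a cycle $Q_1,\dots,Q_l$, where $Q_i$ has source $z_{i-1}$ and unique non-leaf target $z_i$, with $z_l=z_0$. Include in $Q_i$ the unary atoms on its targets. Let $Y_i$ be the set of members of $Y$ that are targets of $Q_1,\dots,Q_i$. Then $|Y_l|\le k$. If $Y_l\neq\emptyset$, number the cycle so that $Q_l$ has a target in $Y$. In either case, $|Y_i|\le k-1$ for $i<l$.

Split off $Q_1\to P_1$, and then $P_{i-1}\wedge Q_i\to P_i$ for $i=2,\dots,l$. The variables of $P_i$ are $\{z_0,z_i\}\cup Y_i$ for $i<l$, and $Y_l$ for $i=l$. The $i$-th clause has its variables in $\{z_0,z_{i-1},z_i\}\cup Y_i$. This set has at most $3+(k-1)$ elements for $i<l$, and at most $2+k$ for $i=l$.

Once all cycles have been treated, variables outside $Y$ occur only in unary atoms. Split these off, one variable at a time, with predicates of arity $0$. The main clause then has at most $k+1$ variables. ∎

**Theorem 3.** *Fix $k\ge1$. Subsumption with respect to CBoxes of $\mathcal{ELO}^+_k$ extended with tame Horn clauses is decidable in time $O(m\,n^{k+2})$. The clauses are part of the input and may have any length.*

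*Proof.* Compute $\mathcal K$ by Lemma 1. Apply Lemma 3 to its clauses with more than $k+1$ variables, and call the result $\mathcal K'$. By Theorem 2 and Lemma 2, the subsumption holds iff $\Gamma(\mathcal K')$ is unsatisfiable.

An axiom with $\ell$ atoms and $w\le k+2$ variables contributes $O(\ell n^w)$ literals to $\Gamma(\mathcal K')$. They can be generated within that time by enumerating types. The axioms that were not split have total size $O(n)$ and at most $k+1$ variables each. The others have total size $O(m)$, since each splitting adds two atoms. So $\Gamma(\mathcal K')$ is a Horn set of size $O(n^{k+2}+m\,n^{k+2})$. Satisfiability of propositional Horn sets is decidable in linear time [5]. ∎

For $k=1$ and bounded $m$, the time is $O(n^3)$. This covers any number of inclusions $r\sqsubseteq t$ and $r\circ s\sqsubseteq t$ guarded on their last variable, as in [14], over a fixed set of roles. Indeed, inclusions that differ only in their guards $C_1,\dots,C_l$ can be merged into one, using a new guard $G$ and the GCIs $C_i\sqsubseteq G$.

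The restriction to bounded rank cannot be dropped unless P = PSPACE.

**Proposition 1.** *If $k$ is part of the input, subsumption in $\mathcal{ELO}^+_k$ is PSPACE-hard, even without nominals.*

*Proof.* It is PSPACE-hard to decide whether given deterministic finite automata accept a common word [8]. Let them have disjoint state sets and initial states $q_1,\dots,q_k$. Regard states as concept names and letters as binary roles. Take:

- $q\sqsubseteq\exists c.q'$ for each transition from $q$ to $q'$ on $c$, and $q\sqsubseteq F$ for each final state $q$;
- $A\sqsubseteq\exists r.(q_1,\dots,q_k)$, and $r\circ(c,\dots,c)\sqsubseteq r$ for each letter $c$.

A common accepted word yields $A\sqsubseteq\exists r.(F,\dots,F)$. If there is none, take the union of the automata and add one element, the only member of $A$. Relate it by $r$ to exactly the tuples of states reachable by a common word. This is a countermodel. ∎

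## 6 Schemes that are not tractable

Both reductions below use individual names $o_v$ for variables $v$ of a scheme. With each head literal $H$ we associate a variable $u_H$ and a *test concept* $T_H$:

| $H$ | $u_H$ | $T_H$ |
|---|---|---|
| $A(u)$ | $u$ | $A$ |
| $t(u;\bar v)$ | $u$ | $\exists t.(\top,\dots,\top)$ |
| $u=v$ | $u$ | $\{o_v\}$ |

If $H$ is true under an assignment, then the value of $u_H$ lies in $T_H$. In the last case this assumes that $v$ is assigned $o_v$.

### 6.1 Tame schemes that are not Horn

**Theorem 4.** *If $\sigma$ is a tame scheme of rank at most $k$ that is not Horn, then subsumption in $\mathcal{ELO}^+_k(\{\sigma\})$ is coNP-hard.*

*Proof.* Let $H_0,H_1,\dots$ be the head literals of $\sigma$, and let $F$ be a formula in 3-CNF. For each propositional variable $p$, take an instance $\sigma^p$ with new, distinct symbols, and new individuals $o^p_v$. Assert the body atoms of $\sigma^p$ for the assignment $v\mapsto o_v^p$.

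Add $\{q\}\sqsubseteq\exists g.\{o_v^p\}$ for all $p$ and $v$, where $q$ and $g$ are new. Put

$$C^p_i=\exists g.\big(\{o^p_{u_{H_i}}\}\sqcap T^p_{H_i}\big),$$

where $T^p_{H_i}$ is the test concept for the instance $\sigma^p$. Add $C_i^p\sqsubseteq\bot$ for $i\ge2$. For each clause of $F$, whose literals are falsified by $p_1=b_1$, $p_2=b_2$ and $p_3=b_3$, add

$$C^{p_1}_{b_1}\sqcap C^{p_2}_{b_2}\sqcap C^{p_3}_{b_3}\sqsubseteq\bot .$$

In a model, for each $p$ there is $b(p)\in\{0,1\}$ with $q\in C^p_{b(p)}$. This assignment $b$ satisfies $F$.

Conversely, let $b$ satisfy $F$. Start with one element per individual and only the asserted tuples. For each $p$, make $H_{b(p)}$ true at $v\mapsto o^p_v$, by adding one tuple or identifying two individuals. No other head literal becomes true. Every variable occurs in the body, so no other assignment satisfies the body of $\sigma^p$. Hence $\sigma^p$ holds. Also, $C_i^p$ is empty for $i\ne b(p)$, so all GCIs hold.

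Thus $\top\sqsubseteq\bot$ follows from the CBox iff $F$ is unsatisfiable. ∎

### 6.2 Schemes that are not tame

**Theorem 5.** *If $\sigma$ is a scheme of rank at most $k$ that is not tame, then subsumption in $\mathcal{ELO}^+_k(\{\sigma\})$ is undecidable. One instance of $\sigma$ per CBox suffices.*

*Proof.* Let $\Sigma=\{\mathsf a,\mathsf b\}$. It is undecidable whether two context-free languages $L_1,L_2\subseteq\Sigma^+$ are disjoint [3].

Let $z$ be a variable with at least two marked occurrences. Assign a language $L_\mu$ to every marked occurrence $\mu$ in $\sigma$: two occurrences of $z$ get $L_1$ and $L_2$, and all others get $\Sigma^+$. Take grammars in Chomsky normal form for these languages, with disjoint nonterminals and start symbols $S_\mu$. Regard letters and nonterminals as binary roles.

Write equations that contain $z$ with $z$ on the left. Put $D_v=\{o_v\}$ for $v\ne z$, and let $D_z$ be a concept name $Z$. The CBox consists of $\sigma$ and the following axioms, in which all symbols not taken from $\sigma$ are new.

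- **(U1)** $\{q\}\sqsubseteq W$ and $W\sqsubseteq\exists\mathsf a.W\sqcap\exists\mathsf b.W\sqcap\exists d.Z$. Also $c\sqsubseteq N$ and $N_1\circ N_2\sqsubseteq N$ for the productions $N\to c$ and $N\to N_1N_2$.
- **(U2)** For each marked occurrence $\mu$ of a variable $v$: the inclusion $S_\mu\circ d\sqsubseteq s_\mu$ if $v=z$, and $\{q\}\sqsubseteq\exists s_\mu.\{o_v\}$ otherwise.
- **(U3)** For each body atom $A(u)$: $D_u\sqsubseteq A$. For each body atom $r(u;v_1,\dots,v_j)$ with target occurrences $\mu_1,\dots,\mu_j$:
$$D_u\sqsubseteq\exists r'.(\{q\},\dots,\{q\}),\qquad r'\circ(s_{\mu_1},\dots,s_{\mu_j})\sqsubseteq r.$$
- **(U4)** For each head literal $H$: $\{q\}\sqcap\exists s_\mu.T_H\sqsubseteq\bot$, where $\mu$ is the marked occurrence of $u_H$ in $H$.

We show that the CBox has a model iff $L_1\cap L_2=\emptyset$.

Suppose $w\in L_1\cap L_2$. In a model, (U1) gives a path labelled $wd$ from $q$ to an element of $Z$. Assign this element to $z$, and assign $o_v$ to each other variable $v$. By (U2), for every marked occurrence $\mu$, the value of its variable is an $s_\mu$-successor of $q$. So the body of $\sigma$ is true by (U3), and every head literal is false by (U4). Hence there is no model.

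Now suppose $L_1\cap L_2=\emptyset$. For each $w\in\Sigma^*$, choose a marked occurrence $\mu(w)$ of $z$ with $w\notin L_{\mu(w)}$. The domain of our model consists of $\Sigma^*$, distinct elements $o_v$ for $v\neq z$, and elements $z_w$ for $w\in\Sigma^*$. If $\mu(w)$ lies in an equation $z=v$, we put $z_w=o_v$. Otherwise $z_w$ is a new element.

Interpret $q$ as the empty word, $W$ as $\Sigma^*$, and $Z$ as the set of all $z_w$. Interpret a letter $c$ as $\{(w,wc)\mid w\in\Sigma^*\}$, and $d$ as $\{(w,z_w)\mid w\in\Sigma^*\}$. Give the nonterminals, the $s_\mu$, the $r'$ and the body symbols the least interpretations that satisfy (U1)–(U3). The set of $s_\mu$-successors of $q$ is then

$$R_\mu=\begin{cases}\{z_w\mid w\in L_\mu\}&\text{if $\mu$ is an occurrence of }z,\\ \{o_v\}&\text{if $\mu$ is an occurrence of }v\ne z.\end{cases}$$

A body symbol with source $u$ denotes $D_u\times R_{\mu_1}\times\dots\times R_{\mu_j}$.

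Since no equation is repeated, $z_w=z_{w'}$ implies $\mu(w)=\mu(w')$, and hence $w'\notin L_{\mu(w)}$. Therefore

$$z_w\notin R_{\mu(w)}\quad\text{for all }w.\tag{3}$$

It remains to interpret the head symbols. A head symbol whose source is not $z$ is empty. If its source is the occurrence $\mu$ of $z$, it contains all tuples whose source is some $z_w$ with $\mu(w)=\mu$.

For (U4) we need $R_\mu\cap T_H=\emptyset$. If $u_H\ne z$, then $R_\mu=\{o_{u_H}\}$, while $T_H$ is empty or a different singleton. If $u_H=z$, then $R_\mu\subseteq Z$, and every element of $Z\cap T_H$ is some $z_w$ with $\mu(w)=\mu$. So (3) applies.

Finally, let $\beta$ satisfy the body of $\sigma$. Every variable occurs in the body, so $\beta(v)=o_v$ for $v\ne z$, and $\beta(z)=z_w$ for some $w$. By (3), $\mu(w)$ is not a target of a body atom. So it lies in a head literal, and that literal is true under $\beta$ by construction. Thus $\sigma$ holds. ∎

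Call the body of a scheme *acyclic* if the arcs from sources to targets of its atoms form no directed cycle.

**Theorem 6.** *Let $\sigma$ be a scheme of rank at most $1$ that has an acyclic body and is not tame. Then subsumption is undecidable in $\mathcal{EL}^+$ with $\bot$ and one instance of $\sigma$, without nominals.*

*Proof.* We modify the preceding construction. Number the variables $v_1,\dots,v_p$ so that all arcs increase the index, and let $z=v_h$. Take concept names $D_0,\dots,D_p$ with $D_h=Z$, and binary roles $g_1,\dots,g_p$. In test concepts, replace $\{o_{v_j}\}$ by $D_j$. In (U1), replace $\{q\}\sqsubseteq W$ by

$$D_{h-1}\sqsubseteq\exists g_h.W,\qquad D_{i-1}\sqsubseteq\exists g_i.D_i\quad(i\ne h).$$

For a marked occurrence $\mu$ of $v_j$ and $i<j$, let $\gamma_{i,\mu}$ be the chain $g_{i+1}\circ\dots\circ g_j$, with $S_\mu\circ d$ inserted after $g_h$ if $g_h$ occurs. Replace (U2)–(U4) by:

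- $D_i\sqsubseteq A$ for each body atom $A(v_i)$;
- $\gamma_{i,\mu}\sqsubseteq r$ for each body atom $r(v_i;v_j)$ with target occurrence $\mu$;
- $\gamma_{0,\mu}\sqsubseteq s_\mu$ and $\exists s_\mu.T_H\sqsubseteq\bot$ for each head literal $H$, with $\mu$ as in (U4).

Long chains are broken into binary compositions by means of new roles.

If $w\in L_1\cap L_2$, start at any element of $D_0$ and follow the existential restrictions along $g_1,\dots,g_p$, inserting the path $wd$ after $g_h$. This gives an assignment that falsifies $\sigma$. So $D_0\sqsubseteq\bot$ follows.

Otherwise, take the model from the preceding proof, and add one new element as the only member of $D_0$. For $1\le i\le p$ with $i\ne h$, put $D_i=\{o_{v_i}\}$ and $g_i=D_{i-1}\times D_i$. Put $g_h=D_{h-1}\times\{\varepsilon\}$, where $\varepsilon$ is the empty word. Then $\gamma_{i,\mu}$ denotes $D_i\times R_\mu$. Reinterpret $s_\mu$ as $D_0\times R_\mu$. The symbols of $\sigma$ keep their interpretations, so $\sigma$ holds and $R_\mu\cap T_H=\emptyset$ as before. This is a model in which $D_0$ is nonempty. ∎

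## 7 The classification and applications

**Theorem 7.** *Let $k\ge1$, and let $\mathcal S$ be a finite set of schemes of rank at most $k$. Subsumption in $\mathcal{ELO}^+_k(\mathcal S)$ is:*

1. *in PTIME, if all schemes in $\mathcal S$ are tame and Horn;*
2. *coNP-complete, if all are tame and at least one is not Horn;*
3. *undecidable, if at least one is not tame.*

*Proof.* Items 1 and 3 are Theorems 3 and 5, and hardness in item 2 is Theorem 4. For membership in coNP, Lemma 1(2) shows that $\Gamma(\mathcal K)$ is computable in polynomial time. By Theorem 2, it is unsatisfiable iff the subsumption holds. ∎

**Corollary 1.** *Among the schemes of rank at most $k$, the tame ones form the largest set whose addition to $\mathcal{ELO}^+_k$ leaves subsumption decidable. If P ≠ NP, the tame Horn ones form the largest set that leaves it in PTIME.*

*Proof.* Lemma 1 and Theorem 2 decide subsumption for arbitrary tame clauses. Theorem 3 covers all tame Horn clauses at once. Maximality follows from Theorems 4 and 5. ∎

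**Corollary 2.** *Subsumption in $\mathcal{EL}^+$ with $\bot$ and one inclusion $r\circ s\sqsubseteq id$ is undecidable.*

*Proof.* In $r(x;y)\wedge s(y;z)\to x=z$, the body is acyclic and $z$ is marked twice. Apply Theorem 6. ∎

The cubic time theorem of [14] includes such inclusions, so it must be restricted. The step that fails is the translation into semilattices [14, Sect. 4.2]. The following example adapts the incompleteness of $\Diamond p\to p$ observed by Kikot et al. [7, Example 1].

*Example 2.* The inclusion $r\circ s\sqsubseteq id$ entails

$$A\sqcap\exists r.\exists s.\top\sqsubseteq\exists r.\exists s.A.$$

On the chain $0<c<1$, interpret both operators by the map $f$ with $f(1)=1$ and $f(c)=f(0)=0$. This map is monotone and satisfies $f(f(x))\le x$. But $c\wedge f(f(1))=c$ is not below $f(f(c))=0$. So the algebraic translation misses a valid subsumption.

Finally, the three extensions proposed in the conclusions of [14] can express, respectively, the instances of the schemes

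$$\begin{aligned}
r(x;x_1,x_2)\wedge r_1(x_1;x_2)&\to A(x),\\
r_1(x;\bar y)\wedge r_2(x;\bar y)&\to r_3(x;\bar y),\\
r(x_1;x_2)\wedge r_1(x;x_1,x_2)&\to r_2(x;x_1,x_2).
\end{aligned}$$

**Corollary 3.** *Adding any one of these schemes to $\mathcal{ELO}^+_k$, with $k$ at least its rank, makes subsumption undecidable.*

*Proof.* In each scheme some variable is a target of two body atoms. Apply Theorem 5. ∎

For binary roles, the second case is close to the known undecidability of conjunctive query answering [9, 13].

## 8 Conclusions

For $\mathcal{EL}^+$ with nominals and roles of bounded arity, tameness characterizes the universal schemes that preserve decidability. Unless P = NP, tameness and the Horn property together characterize those that preserve tractability. For binary roles and a role part of bounded size, the cubic bound of [14] extends to this largest tractable class.

We have not lowered the cubic exponent, and we have not treated concrete domains or interpolation. The classification concerns schemes. A particular non-tame axiom can still be harmless when its roles are restricted, as in [2, 11], and combining such restrictions with tame clauses remains open.
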